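# An Elementary Proof of the Efficiency Theorem for Plug-in Isotonic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Xu (2020), on moment estimators whose nuisance function is an isotonic regression on a scalar covariate. Under the tail and regularity conditions of that paper, the estimator is $\sqrt n$-consistent. It is asymptotically normal, and efficient relative to the moment condition, if the regression function is strictly increasing. Flat parts are also allowed, provided the weight in the first-step correction term is constant on each of them. An example shows that the stated normal limit can fail without this proviso.

The proof rests on the fact that the bias in the isotonic residuals has a sign, so that it can be dropped without being estimated. One summation by parts then controls the stochastic terms and gives the first-step convergence rate. No entropy bound, chaining argument or functional limit theorem is used, and the regression function need not be smooth.

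## 1 Introduction

Consider a parameter $\beta_0\in\mathfrak B\subset\mathbb R^k$ identified by the $k$ equations

$$E[m(Z,\beta_0,p_0)]=0,\qquad p_0(x)=E[Y\mid X=x]. \tag{1}$$

Here $Y$ and $X$ are scalar components of $Z\sim P_0$, and $p_0$ is monotone. Write $\mathbb P_n$ for the average over an i.i.d. sample $Z_1,\dots,Z_n$, and $\hat p$ for the isotonic regression of $Y$ on $X$. The plug-in estimator $\hat\beta$ solves

$$\mathbb P_n\, m(Z,\hat\beta,\hat p)=0. \tag{2}$$

Theorem 1 of Xu (2020) states that $\hat\beta$ is $\sqrt n$-consistent, asymptotically normal and efficient, although (2) contains no bias correction. Our purpose is to prove this by elementary means.

### 1.1 Motivation and main difficulty

Let $D(Z)$ be the derivative of $m$ with respect to $p(X)$ at the true parameters, and let $\delta(x)=E[D(Z)\mid X=x]$. The correction of Newey (1994) would add $\delta(X)\{Y-p(X)\}$ to the moment function. The central step is to show that isotonic regression makes this correction negligible:

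$$\mathbb P_n\big[\delta(X)\{Y-\hat p(X)\}\big]=o_p(n^{-1/2}). \tag{3}$$

The usual argument subtracts from $\delta$ a step function $\delta_n$ that is constant on the level sets of $\hat p$. This leaves a noise term and a bias term. The noise is handled with bracketing entropy and a maximal inequality in the Bernstein norm. The bias is handled with a rate theorem for $\hat p$ and the bound $|\delta-\delta_n|\le C|\hat p-p_0|$, which is display (27) in Xu (2020). That bound is available when $\delta$ is a Lipschitz function of a continuous $p_0$. It does not follow from bounded variation, which is what the theorem assumes of $\delta$.

We avoid bounding the bias at all. By the Jordan decomposition, $\delta$ may be taken nondecreasing. The left side of (3) is then nonpositive, because $\hat p$ is a projection on the monotone cone. If $\delta_n$ is chosen to be the average of $\delta$ over each level set, the bias is a sum of covariances between two nondecreasing functions, and so it is nonnegative. The left side of (3) therefore lies between the noise term and zero.

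### 1.2 Example and literature

**Example 1: A weighted mean of the regression function.** For a known $w$ of bounded variation, take

$$m(z,\beta,p)=w(x)p(x)-\beta .$$

Then $\delta=w$ and $\hat\beta=\mathbb P_n[w(X)\hat p(X)]$. Statement (3) says that $\hat\beta$ is equivalent to $\mathbb P_n[w(X)Y]$ to first order. We use this example later to examine flat parts of $p_0$.

The closest work is Xu (2020), to which the theorem is due. Its proof builds on the step-function method of Groeneboom and Jongbloed (2014), Groeneboom and Hendrickx (2018), and Balabdaoui, Groeneboom and Hendrickx (2019). Liu and Qin (2022) prove efficiency for isotonic propensity scores by empirical process methods. They assume a propensity score with derivative bounded away from zero and Lipschitz outcome regressions.

Other routes to statements like (3) have been developed mainly for the Grenander estimator.

- Jankowski (2014) uses the Kiefer–Wolfowitz theorem, for which Durot and Lopuhaä (2014) give a general version. She also notes the sign of the error for monotone weights, and shows that flat parts produce non-Gaussian limits.
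- Söhl (2015) shows that derivatives of the likelihood are small at the estimator. Like ours, his argument starts from optimality conditions.
- Beare and Fang (2017) dispense with smoothness by proving Hadamard directional differentiability of the least concave majorant and applying the functional delta method.

Several of our ingredients are classical. The optimality conditions for isotonic regression are in Robertson, Wright and Dykstra (1988), and the basic inequality for least squares is in van de Geer (2000). Comparing a weight with a function of the estimator is a device of Huang and Wellner (1995). Rates for isotonic regression have been derived from partial sums, without entropy, by Zhang (2002) and Yang and Barber (2019), among others. To our knowledge, the removal of the bias in (3) by a covariance inequality is new.

### 1.3 Contribution and structure

1. We reduce (3) to a deterministic inequality with a proof of a few lines (Lemma 1).

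2. We replace the empirical process arguments by one summation by parts (Lemma 2). It yields the rate of $\hat p$, the stochastic equicontinuity condition, and the bound on the noise in (3). Up to asymptotic normality, the only probabilistic tools are Doob's inequality, a binomial tail bound, laws of large numbers and the ordinary central limit theorem.

3. We obtain Theorem 1 of Xu (2020) for every strictly increasing $p_0$ under that theorem's assumptions. Both $p_0$ and $\delta$ may jump, and $X$ may have atoms. For merely nondecreasing $p_0$, we prove $\sqrt n$-consistency in general, and the other conclusions when $\delta$ is constant on each flat part of $p_0$. A counterexample shows that this condition cannot be deleted.

Section 2 states the results, Section 3 concludes, and the Appendix contains the proofs. We do not treat the extensions in Xu (2020) to first steps that depend on $\beta$, to several covariates, or to the bootstrap.

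## 2 Z-estimation with an isotonic first step

Label the observations so that $X_1\le\dots\le X_n$, breaking ties by the original index. The estimator $\hat p$ minimizes $\sum_i\{Y_i-p(X_i)\}^2$ over nondecreasing functions $p$. Off the sample, it may be any nondecreasing extension that stays between the smallest and largest fitted values. Put

$$U=Y-p_0(X),\qquad \Delta=\hat p-p_0 .$$

We identify a function with its vector of sample values and write

$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^n f_ig_i,\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \|f\|^2=\int f^2\,dP_0 .$$

For a vector, $\mathrm{TV}(f)=\sum_{i<n}|f_{i+1}-f_i|$. For a function of $x$, $\mathrm{TV}(f)$ is its total variation, which dominates that of its sample vector.

### 2.1 Properties of the isotonic first step

The assumptions are numbered as in Xu (2020).

**A1** The scalar $X$ takes values in an interval $\mathcal X$.

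**A2** The function $p_0$ is nondecreasing on $\mathcal X$, and $|p_0|\le K_0$.

**A3** For some constants $c_0,M_0>0$ and all integers $j\ge2$, $E[|Y|^j\mid X]\le j!\,M_0^{j-2}c_0$ almost surely.

**A4** Each coordinate of $\delta$ has finite total variation on $\mathcal X$. For some constants $c_1,M_1>0$ and all integers $j\ge2$, $E[|D(Z)|^j\mid X]\le j!\,M_1^{j-2}c_1$ almost surely.

Call a level set of $i\mapsto\hat p(X_i)$ a *block*. For $f\in\mathbb R^n$, let $\bar f$ be the vector obtained by averaging $f$ within each block. Thus $f\mapsto\bar f$ is the orthogonal projection onto the vectors that are constant on blocks.

**Lemma 1.** *Under A1 and A2, for every sample and every nondecreasing function $g$,*

$$0\le-\langle g,\,Y-\hat p\rangle_n\le\langle U,\,\bar g-g\rangle_n . \tag{4}$$

*Moreover,*

$$\|\Delta\|_n^2\le\langle U,\Delta\rangle_n . \tag{5}$$

Both right-hand sides pair the noise with a difference of two monotone vectors. The next lemma bounds all such expressions at once.

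**Lemma 2.** *Assume A1–A4, and let $\xi$ be $U$ or a coordinate of $D(Z)-\delta(X)$. For integers $1\le K\le n$ there are random variables $W_{n,K}$, bounded in probability uniformly in $(n,K)$, such that simultaneously for all $f\in\mathbb R^n$,*

$$\sqrt n\,|\langle\xi,f\rangle_n|\le W_{n,K}\,(1+\log K)\Big\{K^{1/2}\|f\|_n+K^{-1/2}\,\mathrm{TV}(f)\Big\}. \tag{6}$$

*In particular, let $f_n$ be data-dependent with $\mathrm{TV}(f_n)=O_p(1)$. Then $\langle\xi,f_n\rangle_n$ is $O_p(n^{-1/2})$ if $\|f_n\|_n=O_p(1)$, and is $o_p(n^{-1/2})$ if $\|f_n\|_n=o_p(1)$.*

Applying Lemma 2 to (5) gives the rate of the first step.

**Lemma 3.** *Under A1–A4,*

$$\sup_{\mathcal X}|\Delta|+\mathrm{TV}(\Delta)=O_p(1),\qquad \|\Delta\|_n+\|\Delta\|=O_p(n^{-1/3}\log n).$$

Applying it to (4) gives (3), under a condition that is void when $p_0$ is strictly increasing:

**(F)** The function $\delta$ is constant on every interval on which $p_0$ is constant.

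**Proposition 1. (Correction term)** *Under A1–A4, $\langle\delta,Y-\hat p\rangle_n=O_p(n^{-1/2})$. If (F) also holds, then $\langle\delta,Y-\hat p\rangle_n=o_p(n^{-1/2})$.*

### 2.2 Efficiency of the plug-in estimator

In the remaining assumptions, $p$ ranges over bounded measurable functions with $\|p-p_0\|$ sufficiently small.

**A5** The part of $m(z,\beta_0,p)$ that is linear in $p-p_0$ has the form $D(z)\{p(x)-p_0(x)\}$.

**A6** The remainder satisfies

$$\big|m(z,\beta_0,p)-m(z,\beta_0,p_0)-D(z)\{p(x)-p_0(x)\}\big|\le b(z)\|p-p_0\|^2+b_1(z)|p(x)-p_0(x)|^2,$$

where $b,b_1\ge0$, $E[b(Z)]=o(n^{1/6}/\log^2n)$ and $E[b_1(Z)^7]<\infty$.

**A7** The function $m(z,\beta,p_0)$ is continuous in $\beta\in\mathfrak B$ and has an integrable envelope. For some $\varepsilon>0$, some integrable $\tilde b\ge0$ and all $\beta\in\mathfrak B$,

$$|m(z,\beta,p)-m(z,\beta,p_0)|\le\tilde b(z)\big\{\|p-p_0\|+|p(x)-p_0(x)|\big\}^{\varepsilon}.$$

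**A8** The set $\mathfrak B$ is compact, and $\beta_0$ is the only zero of $E[m(Z,\beta,p_0)]$ in it.

**A9** On a closed ball $\mathcal N\subset\mathfrak B$ centered at $\beta_0$, $m(z,\beta,p)$ is differentiable in $\beta$, and $\partial_\beta m$ satisfies A7 with $\mathcal N$ in place of $\mathfrak B$. The matrix $M_\beta=-E[\partial_\beta m(Z,\beta_0,p_0)]$ is nonsingular, and $E|m(Z,\beta_0,p_0)|^2<\infty$.

Define

$$\psi(Z)=M_\beta^{-1}\big\{m(Z,\beta_0,p_0)+\delta(X)U\big\},\qquad V=E[\psi(Z)\psi(Z)'] .$$

**Theorem 1. (Efficiency)** *Assume A1–A9, and let $\hat\beta\in\mathfrak B$ solve (2), exactly or up to $o_p(n^{-1/2})$. Then $\hat\beta-\beta_0=O_p(n^{-1/2})$.*

*If $p_0$ is strictly increasing, or more generally if (F) holds, then*

$$\sqrt n(\hat\beta-\beta_0)=\sqrt n\,\mathbb P_n\psi+o_p(1)\xrightarrow{d}N(0,V), \tag{7}$$

*and $\hat\beta$ is efficient relative to the moment condition (1).*

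Efficiency has the same meaning as in Xu (2020) and Newey (1994). It refers to the parameter defined by (1) when the law of $Z$ is otherwise unrestricted.

*Remark 1.* We have made two conventions of Xu (2020) explicit. The norm on nuisance functions is that of $L^2(P_0)$, as in Appendix A.1 of that paper, and the envelopes in A7 are integrable. Every other difference in A1–A9 is a relaxation:

- The interval $\mathcal X$ need not be bounded.
- A4–A6 are imposed only at $\beta_0$.
- A6 and A7 allow the additional terms in $|p(x)-p_0(x)|$. These are useful because an $L^2$ norm alone does not control a value $p(x)$.

The consistency claim and (7) use A5–A9 only for nondecreasing $p$. Other $p$ enter only in the calculation of the efficiency bound.

### 2.3 The case that $p_0$ has flat parts

Xu (2020) assumes that $p_0$ is "monotone increasing". If this is read strictly, Theorem 1 contains the original statement. If arbitrary flat parts are allowed, as in Section 5.3 of that paper, $\sqrt n$-consistency still holds, but the stated normal limit is false in general.

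**Example 1 continued.** Let $X$ have mean zero and a nondegenerate law on $[-1,1]$. Let $Y=\pm1$ with equal probabilities, independently of $X$. Take $w(x)=x$ and $\mathfrak B=[-1,1]$. Then $p_0=0$, $\beta_0=0$ and $V=E[X^2]>0$. Assumptions A1–A9 hold, with zero remainder in A6. If $X$ takes finitely many values, A7 holds even without its pointwise term.

Both $x$ and $\hat p(x)$ are nondecreasing in $x$, so their sample covariance is nonnegative. Isotonic regression also preserves the sample mean. Hence

$$\hat\beta=\mathbb P_n[X\hat p(X)]\ge(\mathbb P_nX)(\mathbb P_nY)=O_p(n^{-1}).$$

It follows that $P(\sqrt n\,\hat\beta<-1)\to0$, which rules out the limit $N(0,V)$. This is the regression counterpart of the effect of flat parts found by Jankowski (2014).

## 3 Conclusion

For a monotone weight, the weighted sum of isotonic residuals lies between zero and a pure noise term. That term is negligible as soon as the weight is consistently approximated by its block averages, and no rate of approximation is required. This is why, under A1–A9, strict monotonicity of $p_0$, or more generally (F), can replace the Lipschitz condition behind the usual proof. It is also why one maximal inequality for partial sums is enough.

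## A Mathematical appendix

### A.1 Proof of Lemma 1

The fitted value on any one block can be moved slightly in either direction without violating monotonicity. Hence $\hat p=\bar Y$ on the sample. Since $\hat p+tg$ is nondecreasing for $t\ge0$, optimality also gives $\langle g,Y-\hat p\rangle_n\le0$.

Block averaging is an orthogonal projection, so

$$\langle g,Y-\bar Y\rangle_n=\langle g-\bar g,Y\rangle_n=\langle g-\bar g,U\rangle_n+\langle g-\bar g,p_0\rangle_n .$$

The last term is nonnegative, by the identity behind Chebyshev's sum inequality:

$$\langle g-\bar g,p_0\rangle_n=\frac1n\sum_{\text{blocks }B}\frac1{2|B|}\sum_{i,j\in B}\{g(X_i)-g(X_j)\}\{p_0(X_i)-p_0(X_j)\}\ge0 .$$

This proves (4). For (5), use $U-\Delta=Y-\hat p$ and $\langle\hat p,Y-\hat p\rangle_n=0$ to get

$$\langle U,\Delta\rangle_n-\|\Delta\|_n^2=-\langle p_0,Y-\hat p\rangle_n\ge0.\qquad\square$$

### A.2 Proof of Lemma 2

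Below, $c$ and $C$ are positive constants that do not depend on $n$, $K$ or the sample.

**Step 1: Partial sums.** Given $X_1,\dots,X_n$, the $\xi_i$ are independent and centered. By A2–A4, $E[e^{2c|\xi|}\mid X]\le C$ for some $c>0$. For $|\lambda|\le c$, therefore,

$$E[e^{\lambda\xi}\mid X]\le1+\lambda^2E[\xi^2e^{c|\xi|}\mid X]\le e^{C\lambda^2}.$$

Let $S_1,\dots,S_l$ be the partial sums of the $\xi_i$ along any fixed list of $l$ distinct indices. Doob's inequality for the conditional submartingales $\exp(\pm cS_j/\sqrt l)$ gives

$$P\Big(\max_{j\le l}|S_j|>x\sqrt l\Big)\le Ce^{-cx},\qquad x>0. \tag{8}$$

Split $\{1,\dots,n\}$ into $K$ fixed cells of consecutive indices, each of size between $n/(2K)$ and $2n/K$. Let $T$ be the largest absolute sum of the $\xi_i$ over an initial segment of a cell, and set

$$W_{n,K}=\frac{2T\sqrt{K/n}}{1+\log K}.$$

For $x\ge1/c$, (8) and a union bound over the cells give

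$$P(W_{n,K}>2\sqrt2\,x)\le CKe^{-cx(1+\log K)}\le Ce^{-cx}.$$

**Step 2: Summation by parts.** Consider a cell $I=\{a,\dots,b\}$. Let $S_i=\xi_a+\dots+\xi_i$, and let $v_I$ be the variation of $f$ within $I$. Then

$$\Big|\sum_{i\in I}\xi_if_i\Big|=\Big|S_bf_b-\sum_{i=a}^{b-1}S_i(f_{i+1}-f_i)\Big|\le T(|f_b|+v_I)\le T\Big(\frac1{|I|}\sum_{i\in I}|f_i|+2v_I\Big).$$

Summing over the cells yields $n|\langle\xi,f\rangle_n|\le2T\{K\|f\|_n+\mathrm{TV}(f)\}$, which is (6).

For the $O_p$ statement, take $K=1$. For the $o_p$ statement, let $n\to\infty$ with $K$ fixed, and then let $K\to\infty$. $\square$

### A.3 Proof of Lemma 3

**Step 1: Boundedness.** The smallest fitted value is the average of $Y_1,\dots,Y_l$ for some $l$. By (8), its absolute value exceeds $K_0+x$ with probability at most $C\sum_{l\ge1}e^{-cx\sqrt l}$. This bound is free of $n$ and tends to zero as $x\to\infty$. The largest fitted value is treated in the same way. Thus $\sup|\hat p|=O_p(1)$, and the first claim follows because $\hat p$ and $p_0$ are monotone.

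**Step 2: Empirical norm.** Combine (5) and (6), with $K=\lceil n^{1/3}\rceil$:

$$\|\Delta\|_n^2\le O_p(\log n)\big\{n^{-1/3}\|\Delta\|_n+n^{-2/3}\big\}.$$

Solving this quadratic inequality gives $\|\Delta\|_n=O_p(n^{-1/3}\log n)$.

**Step 3: Population norm.** Enlarging the probability space if necessary, write the covariates as images of $n$ independent uniform variables under the quantile function $Q$ of $X$. Cut $(0,1)$ into $L=\lceil n^{2/3}\rceil$ equal intervals. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. So, with probability at least $1-Le^{-n/(8L)}\to1$, every interval contains at least $n/(2L)$ of the uniform variables.

On each interval, $\Delta^2\circ Q$ is at most its sample average there plus its variation there. Integrating over $(0,1)$ gives, on the same event,

$$\|\Delta\|^2\le2\|\Delta\|_n^2+\mathrm{TV}(\Delta^2)/L .$$

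Since $\mathrm{TV}(\Delta^2)\le2\sup|\Delta|\cdot\mathrm{TV}(\Delta)=O_p(1)$, the result follows. $\square$

### A.4 Proof of Proposition 1

Work with one coordinate of $\delta$, and let $v(x)$ be its variation on $\mathcal X\cap(-\infty,x]$. The functions $v$ and $v-\delta$ are bounded and nondecreasing, and they are constant on every interval on which $\delta$ is constant. It therefore suffices to prove both claims with a bounded nondecreasing $g$ in place of $\delta$.

Blocks consist of consecutive indices, so $\bar g$ is nondecreasing and lies between $\inf g$ and $\sup g$. Hence $\mathrm{TV}(\bar g-g)\le2\,\mathrm{TV}(g)$ and $\|\bar g-g\|_n\le\mathrm{TV}(g)$. The first claim follows from (4) and Lemma 2. The second follows in the same way once we show that $\|\bar g-g\|_n=o_p(1)$.

Under (F), $g=h\circ p_0$ for a bounded nondecreasing function $h$. Fix $\eta>0$. Lipschitz functions are dense in $L^2$ of the law of $p_0(X)$, so some Lipschitz $\ell$ satisfies $\|g-\ell\circ p_0\|<\eta$. The vector $\ell\circ\hat p$ is constant on blocks, and $\bar g$ is the closest such vector to $g$. By the law of large numbers and Lemma 3,

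$$\|g-\bar g\|_n\le\|g-\ell\circ\hat p\|_n\le\|g-\ell\circ p_0\|_n+\mathrm{Lip}(\ell)\,\|\Delta\|_n\le\eta+o_p(1).$$

As $\eta$ is arbitrary, the proof is complete. $\square$

### A.5 Proof of Theorem 1

Write $m_0=m(Z,\beta_0,p_0)$. Step 1 combines the preceding results. Steps 2 and 3 are the standard Z-estimation and pathwise derivative arguments (Newey, 1994), written out for completeness.

**Step 1: The sample moment at $\beta_0$.** By Markov's inequality, $\mathbb P_nb=o_p(n^{1/6}/\log^2n)$ and $\max_ib_1(Z_i)=O_p(n^{1/7})$. By Lemma 3, the sample average of the remainder in A6 at $p=\hat p$ is thus $o_p(n^{-1/2})$. Since $\Delta=U-(Y-\hat p)$, the linear term is

$$\langle D,\Delta\rangle_n=\langle\delta,U\rangle_n-\langle\delta,Y-\hat p\rangle_n+\langle D-\delta,\Delta\rangle_n .$$

Its last summand is $o_p(n^{-1/2})$ by Lemmas 2 and 3. Therefore

$$\mathbb P_n\,m(Z,\beta_0,\hat p)=\mathbb P_n[m_0+\delta U]-\langle\delta,Y-\hat p\rangle_n+o_p(n^{-1/2}). \tag{9}$$

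**Step 2: Solving for $\hat\beta$.** Put $d(x)=\|\Delta\|+|\Delta(x)|$. Lemma 3 gives $\sup d=O_p(1)$ and $\|d\|_n=o_p(1)$. For any $\eta,N>0$,

$$\mathbb P_n[\tilde b\,d^{\varepsilon}]\le\eta^\varepsilon\,\mathbb P_n\tilde b+(\sup d)^\varepsilon\Big\{\mathbb P_n[\tilde b\,1\{\tilde b>N\}]+N\|d\|_n^2/\eta^2\Big\}.$$

Taking $\eta$ small and $N$ large shows that $\mathbb P_n[\tilde b\,d^\varepsilon]=o_p(1)$.

We now use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). If $a(z,\beta)$ is continuous in $\beta$ on a compact set and has an integrable envelope, then $E[a(Z,\beta)]$ is continuous, and $\mathbb P_na(Z,\beta)$ converges to it uniformly in probability. With A7 and A9, this gives

$$\begin{aligned}
\sup_{\beta\in\mathfrak B}\big|\mathbb P_nm(Z,\beta,\hat p)-E[m(Z,\beta,p_0)]\big|&=o_p(1),\\
\sup_{\beta\in\mathcal N}\big|\mathbb P_n\partial_\beta m(Z,\beta,\hat p)-E[\partial_\beta m(Z,\beta,p_0)]\big|&=o_p(1).
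\end{aligned} \tag{10}$$

The first line and A8 imply $\hat\beta\xrightarrow{p}\beta_0$. The second line and the mean value theorem, applied to each row of (2), then give

$$\{M_\beta+o_p(1)\}(\hat\beta-\beta_0)=\mathbb P_n\,m(Z,\beta_0,\hat p)+o_p(n^{-1/2}).$$

The variable $m_0+\delta U$ is centered and square integrable. By (9) and Proposition 1, the right side is $O_p(n^{-1/2})$, and under (F) it equals $\mathbb P_n[m_0+\delta U]+o_p(n^{-1/2})$. This proves $\sqrt n$-consistency and, by the central limit theorem, (7).

**Step 3: Efficiency.** Let $s(Z)$ be bounded with mean zero, and let $dP_t=(1+ts)\,dP_0$ for small $|t|$. The regression function $p_t$ under $P_t$ satisfies, uniformly in $X$,

$$p_t(X)-p_0(X)=\frac{t\,E[Us\mid X]}{1+t\,E[s\mid X]}=t\,E[Us\mid X]+O(t^2).$$

Put $G_t(\beta)=\int m(z,\beta,p_t)\,dP_t(z)$. By A6 and iterated expectations,

$$G_t(\beta_0)=t\,E[(m_0+\delta U)s]+O(t^2).$$

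By A7, A9 and differentiation under the integral, $G_t\to G_0$ uniformly on $\mathfrak B$, and $\partial_\beta G_t\to\partial_\beta G_0$ uniformly on $\mathcal N$. For small $|t|$, the map $\beta\mapsto\beta+M_\beta^{-1}G_t(\beta)$ is therefore a contraction of a small closed ball about $\beta_0$ into itself. By A8, $G_t$ has no zero outside that ball. So $G_t$ has a unique zero $\beta_t$, which is the parameter defined by (1) under $P_t$. As in Step 2, $\beta_t\to\beta_0$ and $\{M_\beta+o(1)\}(\beta_t-\beta_0)=G_t(\beta_0)$. Hence

$$\frac{d\beta_t}{dt}\Big|_{t=0}=E[\psi s].$$

The scores $s$ form a linear space that is dense in the mean-zero subspace of $L^2(P_0)$, and the coordinates of $\psi$ belong to that subspace. Thus $\psi$ is the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is regular and attains the variance bound for regular estimators (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). By (7), this applies to $\hat\beta$. $\square$
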